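\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{rmk}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\dd}{\mathrm{d}}

\title{Signature features with the optimal truncation rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The signature of a path determines its effect on every controlled system. We find the optimal rate at which its first $N$ levels do so. For $\Lip^\alpha$ vector fields and paths bounded in $p$-variation, where $\alpha>p$ or $\alpha=p=1$, a linear functional of these levels approximates the solution uniformly with error $O(N^{p-1-\alpha})$. This needs no time augmentation, no analyticity and no smallness assumption. No function of these levels does better: we construct two data streams with the same first $N$ levels whose effects differ by this order. With the visibility transformation, the same rate is optimal for systems that depend on absolute position.
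\end{abstract}

\section{Introduction}\label{sec:intro}

A signature-based model replaces a data stream by its iterated integrals up to some level $N$. The usual justification comes from rough path theory: the full signature determines the response of every controlled differential equation to the stream \cite{HL,BGLY}, and linear functionals of the signature approximate that response \cite{Fliess,LLN}. Wu, Ni, Lyons and Hudson \cite{WNLH} brought absolute position into this framework through the visibility transformation, and pointed to the trade-off between accuracy and the number of features computed. None of these results says how much is lost by stopping at level $N$. That is the subject of this paper.

The classical estimate is the remainder of the Chen--Fliess (Taylor) expansion \cite{FV,BLY,BZ}. It uses $N$ derivatives of the vector fields, and convergence needs growth conditions on these derivatives, typically analyticity together with a small driving path. For a fixed path and finitely smooth vector fields it gives no rate in $N$, and one normally cuts the path into short pieces instead. Rates at a fixed horizon are recent. Horvath, Su, Su, Wang and Zhang \cite{HSSWZ} obtain them for the time-augmented signature in a regression setting. Schell \cite{Schell} recovers a path of known length with a Lipschitz tangent from $N$ levels, with error of optimal order $N^{-2}$. In both settings the path itself is determined by its signature. A general stream may backtrack almost exactly at every scale, and then its signature does not recover it stably.

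We approximate the response directly. For $\Lip^\alpha$ vector fields and paths of bounded $p$-variation, the worst-case error at level $N$ has exact order
\[
N^{p-1-\alpha}
\]
(Theorem \ref{thm:upper} and Theorem \ref{thm:lower}). This covers the whole range $\alpha>p$ of Lyons' universal limit theorem, and also Lipschitz systems driven by paths of finite length, where the rate is $1/N$. The upper bound is attained by a linear functional, while the lower bound applies to every function of the truncated signature. So in the worst case a nonlinear model on top of these features can gain only a constant factor.

The upper bound rests on a resummation of the Chen--Fliess expansion in which each frequency band of the vector fields is truncated at its own order. It uses Moser's idea of replacing a smooth function by analytic ones on shrinking strips \cite{Moser}. The lower bound uses an identity from quantum control, found by Uhrig \cite{Uhrig} and proved in general by Yang and Liu \cite{YL}.

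Section \ref{sec:pre} recalls what we need about signatures and controlled systems. Section \ref{sec:rate} states the upper bound for continuous paths and the lower bound for streamed data. Section \ref{sec:app} applies them to the visibility transformation and to rough and random drivers, and Section \ref{sec:con} concludes. The proofs are in the Appendix.

\section{Preliminaries in signatures}\label{sec:pre}

A \emph{path} is a Lipschitz map $X:[0,1]\to\R^d$. Up to reparametrisation this includes every continuous path of finite length. Vectors and tensors carry Euclidean norms.

\begin{definition}
The \emph{signature} $S(X)_{a,b}$ is the tensor series with constant term $1$ and coordinates
\[
S(X)^{i_1,\dots,i_k}_{a,b}=\int_{a<t_1<\dots<t_k<b}\dd X^{i_1}_{t_1}\cdots \dd X^{i_k}_{t_k}.
\]
Its $k$th level is $S^k(X)_{a,b}$. We write $S(X)=S(X)_{0,1}$, and $\lfloor S(X)\rfloor_N$ for its levels $0,\dots,N$. A \emph{feature of level $N$} is a function $\ell(X)$ that is linear in $\lfloor S(X)\rfloor_N$.
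\end{definition}

Let $X*X'$ be the concatenation of $X$ with the translate of $X'$ that starts at $X_1$, and let $\overleftarrow{X}$ be the reversal of $X$. Chen's identity \cite{Chen} gives $S(X*X')=S(X)S(X')$, and $S(\overleftarrow X)=S(X)^{-1}$. By the shuffle identity \cite{Ree}, the product of features of levels $M$ and $N$ is a feature of level $M+N$.

\begin{definition}
For $p\ge1$ put $|X|_{a,b}=\max_{1\le k\le p}\big(k!\,|S^k(X)_{a,b}|\big)^{1/k}$. The \emph{$p$-variation} of $X$ on $[a,b]$, in the rough path sense, is
\[
\|X\|_{p;[a,b]}=\sup_{a=t_0<\dots<t_n=b}\Big(\sum_i|X|_{t_i,t_{i+1}}^p\Big)^{1/p},\qquad \|X\|_{p\text{-var}}=\|X\|_{p;[0,1]}.
\]
\end{definition}

The quantity $|X|_{a,b}$ satisfies the triangle inequality and is at most the length of $X$ on $[a,b]$. The function $(a,b)\mapsto\|X\|^p_{p;[a,b]}$ is continuous and superadditive \cite[Chapter 5]{FV}. For $p=1$ the $p$-variation is the length. For $p>1$ a bound on it allows arbitrarily long paths.

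\subsection{Signatures as features of controlled systems}

Write $\alpha=k+\varepsilon$ with $k$ an integer and $0<\varepsilon\le1$. A function is in $\Lip^\alpha$ if it and its first $k$ derivatives are bounded and its $k$th derivative is $\varepsilon$-H\"older. The largest of these bounds is $\|\cdot\|_\alpha$.

\begin{definition}
A \emph{system} consists of vector fields $V=(V_1,\dots,V_d)$ on $\R^q$, a point $y\in\R^q$ and an output function $f:\R^q\to\R$. The \emph{effect} of a path $X$ on it is $\Phi(X)=f(Y_1)$, where
\begin{equation}\label{eq:cde}
\dd Y_t=V(Y_t)\,\dd X_t=\sum_{i=1}^dV_i(Y_t)\,\dd X^i_t,\qquad Y_0=y.
\end{equation}
\end{definition}

We use the following part of the universal limit theorem.

\begin{theorem}[Lyons \cite{Lyons}; see {\cite[Theorem 10.26]{FV}}]\label{thm:ult}
Let $\beta>p\ge1$ and $K\ge1$. Suppose that $\|X\|_{p\text{-var}}$, $\|U\|_\beta$ and $\|U'\|_\beta$ are at most $K$. Then solutions of $\dd Y=U(Y)\dd X$ and $\dd Y'=U'(Y')\dd X$ satisfy
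\[
\sup_t|Y_t-Y'_t|\le C\big(|Y_0-Y'_0|+\|U-U'\|_\beta\big),
\]
where $C$ depends only on $p,\beta,d,q,K$.
\end{theorem}

Two paths have the same signature exactly when they are tree-like equivalent, and they then have the same effects \cite{HL}. Our question is what remains of this when only $N$ levels agree.

\section{The optimal truncation rate}\label{sec:rate}

Throughout the paper we assume that
\begin{equation}\label{eq:range}
\alpha>p\ge1\quad\text{or}\quad\alpha=p=1,\qquad\text{and we put}\qquad s=\alpha+1-p\ge1 .
\end{equation}

\subsection{The continuous path}

\begin{theorem}\label{thm:upper}
Let $K\ge1$, and consider a system with $\|V\|_\alpha\le K$ and $\|f\|_s\le K$. For every $N\ge1$ there is a feature $\ell_N$ of level $N$ such that
\begin{equation}\label{eq:upper}
|\Phi(X)-\ell_N(X)|\le CN^{-s}\qquad\text{for all paths with }\|X\|_{p\text{-var}}\le K .
\end{equation}
The constant $C$ depends only on $p,\alpha,d,q,K$.
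\end{theorem}

The solutions stay in a bounded set around $y$, so we may take $f$ to agree there with a coordinate of $Y_1-y$. Hence \eqref{eq:upper} also holds for the solution $Y_1$ itself.

Here is the construction when $\alpha>p$. Split $V$ into dyadic frequency bands $W_0,W_1,\dots$, discard those beyond frequency $2^J\asymp N$, and give each remaining band a complex coefficient $\theta_j$. The effect becomes a holomorphic function $F(\theta_0,\dots,\theta_J)$. Its Taylor coefficients at the origin are features, and we want its value at $(1,\dots,1)$. The Taylor series need not converge there. However, the radius of convergence in $\theta_j$ is large when the higher coefficients are near zero. We therefore truncate the variables one at a time, starting from the highest frequency. Each truncation increases the size of the function in the remaining variables, and the orders are chosen so that the next truncation absorbs this increase. A bounded number of low bands is left, and these are handled by analytic continuation.

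\begin{rmk}
For integer $\alpha$, the step-$\alpha$ Euler scheme on $n$ well-chosen subintervals has error $O(n^{-s/p})$ \cite[Section 10.3]{FV}. So $N$ levels of the signature of the whole path achieve the accuracy that this scheme guarantees with $N^p$ steps. This compares levels with steps, and is not a comparison of computational cost.
\end{rmk}

\subsection{The path from streamed data}

A finite data stream gives a path by piecewise linear interpolation. Such paths already show that Theorem \ref{thm:upper} is sharp.

\begin{theorem}\label{thm:lower}
Let $d=q=2$. There are $K,c>0$, depending only on $p$ and $\alpha$, with the following property. For every $N\ge1$ there are a system with $\|V\|_\alpha,\|f\|_s\le K$, and piecewise linear paths $X,X'$ with the same initial position and $p$-variation at most $K$, such that
\[
\lfloor S(X)\rfloor_N=\lfloor S(X')\rfloor_N\qquad\text{and}\qquad|\Phi(X)-\Phi(X')|\ge cN^{-s}.
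\]
The paths have $O(N^p)$ segments, all parallel to the axes. If $\alpha$ is not an integer, one system serves for all $N$.
\end{theorem}

The two streams have polynomially many observations, yet exponentially many signature coordinates must agree exactly. The next identity makes this possible.

\begin{lemma}[Uhrig \cite{Uhrig}, Yang--Liu \cite{YL}]\label{lem:uhrig}
Let $x_j=-\cos(j\pi/M)$ for $0\le j\le M$, and $\tau_j=x_j-x_{j-1}$. Let $A$ and $B$ be tensor series with zero constant term. Then the products of $M$ factors
\[
e^{\tau_1A}e^{\tau_2B}e^{\tau_3A}\cdots\qquad\text{and}\qquad e^{\tau_1B}e^{\tau_2A}e^{\tau_3B}\cdots
\]
agree up to level $M-1$.
\end{lemma}

Any function of the truncated signature takes the same value on the two paths of Theorem \ref{thm:lower}. Together the two theorems therefore give the following.

\begin{corollary}\label{cor:minimax}
Let $d,q\ge2$ and let $K$ be sufficiently large. Then
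\[
\sup_{\|V\|_\alpha,\,\|f\|_s\le K}\ \inf_{\Psi}\ \sup_{\|X\|_{p\text{-var}}\le K}\big|\Phi(X)-\Psi\big(\lfloor S(X)\rfloor_N\big)\big|\asymp N^{p-1-\alpha},
\]
whether $\Psi$ ranges over linear functionals or over all functions.
\end{corollary}

\section{Applications}\label{sec:app}

\subsection{Systems that depend on absolute position}

The $\mathbf I$-visibility transformation $\gamma_{\mathbf I}(X)$ of \cite{WNLH} is the path in $\R^{d+1}$ that goes straight from the origin to $(X_0,0)$, then straight to $(X_0,1)$, and then follows $(X_t,1)$. Consider a system whose initial state, dynamics and output may all depend on position:
\begin{equation}\label{eq:pos}
Y_0=g(X_0),\qquad \dd Y_t=V(X_t,Y_t)\,\dd X_t,\qquad \Phi(X)=f(X_1,Y_1).
\end{equation}

\begin{corollary}\label{cor:vis}
Suppose $\|g\|_{\alpha+1},\|V\|_\alpha,\|f\|_s\le K$. For every $N\ge1$ there is a feature $\ell_N$ of level $N$ such that
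\[
|\Phi(X)-\ell_N(\gamma_{\mathbf I}(X))|\le CN^{-s}\qquad\text{whenever } |X_0|\le K \text{ and }\|X\|_{p\text{-var}}\le K.
\]
For $d\ge2$ and $K$ sufficiently large, no function of $\lfloor S(\gamma_{\mathbf I}(X))\rfloor_N$ achieves a smaller order for all such systems.
\end{corollary}

Thus the visibility transformation captures joint nonlinear effects of position and increments with no loss in the rate.

\subsection{Rough and random drivers}

The constant in Theorem \ref{thm:upper} does not involve the length of the path, so the estimate passes to rough paths.

\begin{corollary}\label{cor:rough}
Let $\alpha>p$, $V\in\Lip^\alpha$ and $f\in\Lip^s$. Theorem \ref{thm:upper} holds for weakly geometric $p$-rough paths. Moreover, there is a single sequence of features $\ell_N$ of level $N$ such that every weakly geometric $p$-rough path $X$ satisfies
\[
|\Phi(X)-\ell_N(X)|\le N^{-s}\log N\qquad\text{for all sufficiently large }N.
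\]
\end{corollary}

Brownian motion is almost surely a geometric $p$-rough path for every $p>2$ \cite{FV}. Take a Stratonovich equation with $\Lip^\alpha$ coefficients, $\alpha>2$, an output $f\in\Lip^{\alpha-1}$ and $\varepsilon>0$. By Corollary \ref{cor:rough}, deterministic features of level $N$ approximate $f(Y_1)$ almost surely with error $O(N^{1-\alpha+\varepsilon})$.

Linearity of $\ell_N$ also gives a statement about laws. If two random paths of $p$-variation at most $K$ have the same expected signature up to level $N$, then their expected effects differ by at most $2CN^{-s}$.

\section{Conclusion}\label{sec:con}

The first $N$ levels of the signature determine the effect of a path on a $\Lip^\alpha$ system up to an error of exact order $N^{p-1-\alpha}$, and linear functionals attain this order. The same holds for position-dependent systems after the visibility transformation. We have not optimised the dependence of the constants on the dimensions or on the size of the path. The borderline case $\alpha=p>1$ is not treated, nor are general Lipschitz functions of the tree-like equivalence class that do not come from a finite-dimensional system.

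\section*{Appendix}

Constants $C,C_1,C_2,\dots$ depend only on $p,\alpha,d,q,K$, and on the order of differentiation where one appears. The unnumbered $C$ may change from line to line.

Fix a real even Schwartz function $\varphi$ on $\R^q$ whose Fourier transform takes values in $[0,1]$, equals $1$ for $|\xi|\le1/2$ and vanishes for $|\xi|\ge1$. Put $\varphi_j=2^{jq}\varphi(2^j\cdot)$. The moments of $\varphi$ of positive order vanish, so Taylor's formula gives
\begin{equation}\label{eq:jackson}
\|V-\varphi_j*V\|_\infty\le C2^{-j\alpha},\qquad\|f-\varphi_j*f\|_\infty\le C2^{-js}.
\end{equation}
We also use Bernstein's inequality \cite[Chapter 3]{Nik}: a bounded function $u$ with Fourier support in $\{|\xi|\le b\}$ extends to an entire function, and
\begin{equation}\label{eq:bernstein}
|D^ku(w)|\le Cb^ke^{b|\im w|}\|u\|_\infty\qquad(w\in\mathbb C^q,\ k\ge0).
\end{equation}

The first lemma measures the effect of a perturbation that lives at the spatial scale $1/b$. Its constant also depends on $\beta$.

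\begin{lemma}\label{lem:scale}
Under the hypotheses of Theorem \ref{thm:ult}, suppose that $Y_0=Y'_0$ and $\|(U-U')(\cdot/b)\|_\beta\le\varepsilon$ for some $b\ge1$. Then $\sup_t|Y_t-Y'_t|\le C\varepsilon b^{p-1}$.
\end{lemma}

\begin{proof}
By continuity and superadditivity, $[0,t]$ splits into at most $K^pb^p+1$ intervals on each of which $bX$ has $p$-variation at most $1$. If $Y$ solves $\dd Y=U(Y)\dd X$, then $bY$ solves the equation with vector fields $U(\cdot/b)$ and driver $bX$, and $\|U(\cdot/b)\|_\beta\le K$. The same holds for $U'$. By Theorem \ref{thm:ult}, solutions for $U$ and $U'$ that start one of the intervals at the same point end it at distance at most $C\varepsilon/b$.

Now replace $U$ by $U'$ on one interval at a time, from left to right. By Theorem \ref{thm:ult}, the flow of $U$ over the remaining time is $C$-Lipschitz. So each replacement moves the value at time $t$ by at most $C\varepsilon/b$. Sum over the intervals.
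\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper} for $\alpha>p$]
Put $\delta=(\alpha-p)/2$ and $\beta=\alpha-\delta$. Then $\beta>p$ and $s=1+2\delta$. For each large integer $J$ we construct a feature of level at most $C2^J$ with error at most $C2^{-Js}$. This suffices, because the zero feature handles bounded $N$. Fix a path with $\|X\|_{p\text{-var}}\le K$. None of the choices below depends on it.

\medskip\noindent\emph{Step 1: frequency bands.}
Let $W_0=\varphi_0*V$ and $W_j=\varphi_j*V-\varphi_{j-1}*V$ for $j\ge1$. Each $W_j$ is a $d$-tuple of vector fields that are entire and real on $\R^q$. By \eqref{eq:jackson} and \eqref{eq:bernstein},
\begin{equation}\label{eq:bands}
|D^kW_j(w)|\le C2^{j(k-\alpha)}e^{2^j|\im w|}.
\end{equation}
On $\R^q$ this gives $\|W_j\|_\beta\le C2^{-j\delta}$ and $\|W_j(2^{-j}\cdot)\|_\beta\le C2^{-j\alpha}$. In particular $\sum_jW_j=V$ in $\Lip^\beta$.

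For $\theta=(\theta_0,\dots,\theta_J)\in\mathbb C^{J+1}$ consider the equation in $\mathbb C^q$
\begin{equation}\label{eq:complex}
\dd Y^\theta_t=U^\theta(Y^\theta_t)\,\dd X_t,\qquad Y_0^\theta=y,\qquad U^\theta=\sum_{j=0}^J\theta_jW_j .
\end{equation}
The set $\Omega$ of those $\theta$ for which the solution exists on $[0,1]$ is open and contains $\R^{J+1}$. With $f_J=\varphi_J*f$, the function $F(\theta)=f_J(Y_1^\theta)$ is holomorphic on $\Omega$. We write $\mathbf 1$ for a vector of ones of any length. By Lemma \ref{lem:scale}, adding $W_j$ to $W_0+\dots+W_{j-1}$ moves the solution by at most $C2^{-j\alpha}2^{j(p-1)}=C2^{-js}$. Summing over $j>J$ and using \eqref{eq:jackson} for $f$, we get
\begin{equation}\label{eq:err1}
|\Phi(X)-F(\mathbf 1)|\le C2^{-Js}.
\end{equation}

Regard the components $U_i^\theta$ of $U^\theta$ as first-order differential operators. Iterating the fundamental theorem of calculus gives, as $\theta\to0$,
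\[
F(\theta)=\sum_{k=0}^n\ \sum_{i_1,\dots,i_k}(U^\theta_{i_1}\cdots U^\theta_{i_k}f_J)(y)\,S(X)^{i_1,\dots,i_k}+O(|\theta|^{n+1}).
\]
Hence every Taylor coefficient of $F$ at $0$ of total degree $n$, as a function of $X$, is a feature of level $n$.

\medskip\noindent\emph{Step 2: where $F$ is holomorphic.}
Put $r_j=2^{-j(1+\delta)}$. We claim that there are constants $j_1\ge1$ and $\eta>0$, independent of $J$, such that for $j_1\le j\le J$ the conditions
\begin{equation}\label{eq:domain}
\begin{aligned}
&|\theta_l|\le2,\quad|\im\theta_l|\le\eta r_j&&(l<j),\\
&|\theta_j|\le2^{j\delta/2},\\
&|\theta_l|\le\exp(-2^{l+1}r_j)&&(l>j)
\end{aligned}
\end{equation}
imply
\begin{equation}\label{eq:Fbound}
\theta\in\Omega\qquad\text{and}\qquad|F(\theta)|\le C\exp(2^Jr_j).
\end{equation}

Let $\chi$ be a smooth real function on $\R^q$ that equals $1$ on the closed unit ball and vanishes outside the ball of radius $2$. On $\mathbb C^q=\R^{2q}$ define smooth vector fields
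\[
\widetilde W_l(w)=\chi\Big(\frac{\im w}{\max(r_j,2^{-l})}\Big)W_l(w),
\]
and put $E_l=\exp(2^{l+1}r_j)$. On the support of $\widetilde W_l$ we have $2^l|\im w|\le2+2^{l+1}r_j$, and the $k$th derivatives of the cutoff are at most $C2^{lk}$. So \eqref{eq:bands} gives $\|D^k\widetilde W_l\|_\infty\le C2^{l(k-\alpha)}E_l$, and therefore
\[
\|\widetilde W_l\|_\beta\le C2^{-l\delta}E_l,\qquad\|\widetilde W_l(2^{-l}\cdot)\|_\beta\le C2^{-l\alpha}E_l .
\]
We have $E_l\le e^2$ for $l\le j$ and $|\theta_l|E_l\le1$ for $l>j$. It follows from \eqref{eq:domain} that $\sum_l|\theta_l|\,\|\widetilde W_l\|_\beta\le C$.

The solution from $y$ for the vector fields $\sum_l(\operatorname{Re}\theta_l)\widetilde W_l$ stays in $\R^q$. Change $\operatorname{Re}\theta_l$ to $\theta_l$ for one index at a time. All the intermediate vector fields have $\Lip^\beta$ norm at most $C$, so Lemma \ref{lem:scale} applies in $\R^{2q}$ with $b=2^l$. Thus the solution $\widetilde Y$ for $\sum_l\theta_l\widetilde W_l$ satisfies
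\[
\sup_t|\im\widetilde Y_t|\le C\sum_l|\im\theta_l|\,2^{-ls}E_l\le C\big(\eta+2^{-j\delta/2}+2^{-j\delta}\big)r_j .
\]
The three terms come from $l<j$, $l=j$ and $l>j$. For small $\eta$ and large $j_1$ the right-hand side is at most $r_j$. All the cutoffs then equal $1$ along $\widetilde Y$, so $\widetilde Y$ solves \eqref{eq:complex}. Applying \eqref{eq:bernstein} to $f_J$ proves \eqref{eq:Fbound}.

\medskip\noindent\emph{Step 3: truncating one band at a time.}
Let $a=\lceil4s/\delta\rceil$, and choose the orders
\[
m_j=a(J-j+1)^2+\lceil2^Jr_j\rceil\qquad(0\le j\le J).
\]
Since $2^jr_j=2^{-j\delta}$ is summable and $2^Jr_j\le2^{J-j}$,
\begin{equation}\label{eq:orders}
\sum_{j=0}^J2^jm_j\le C2^J,\qquad\log(m_j+1)\le C(J-j+1).
\end{equation}
Define $F_J=F$ and, for $j<J$,
\[
F_j(\theta_0,\dots,\theta_j)=\sum_{k_{j+1}=0}^{m_{j+1}}\cdots\sum_{k_J=0}^{m_J}\frac{\partial_{j+1}^{k_{j+1}}\cdots\partial_J^{k_J}F}{k_{j+1}!\cdots k_J!}(\theta_0,\dots,\theta_j,0,\dots,0).
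\]
Let $j\ge j_1$, and let $\theta_0,\dots,\theta_j$ satisfy the first two lines of \eqref{eq:domain}. Then $F_j$ is holomorphic near this point. Apply Cauchy's estimate on the polydisc given by the third line of \eqref{eq:domain}. With \eqref{eq:Fbound} and \eqref{eq:orders} it gives
\begin{equation}\label{eq:Fj}
|F_j|\le Ce^{2^Jr_j}\prod_{l>j}(m_l+1)e^{2^{l+1}r_jm_l}\le\exp\Big(C\big(2^Jr_j+(J-j+1)^2\big)\Big)\le e^{C_1m_j}.
\end{equation}
Fix $j_0\ge j_1$ with $2^{j_0\delta/4}\ge2e^{C_1}$. It does not depend on $J$, and we take $J\ge j_0$.

Let $j_0<j\le J$. By \eqref{eq:Fj}, the function $\zeta\mapsto F_j(1,\dots,1,\zeta)$ is holomorphic and bounded by $e^{C_1m_j}$ on the disc of radius $2^{j\delta/2}\ge2$. Its value at $1$ is $F_j(\mathbf 1)$. Its Taylor polynomial of degree $m_j$ about $0$ takes the value $F_{j-1}(\mathbf 1)$ at $1$. Hence
\[
|F_j(\mathbf 1)-F_{j-1}(\mathbf 1)|\le\big(e^{C_1}2^{-j\delta/2}\big)^{m_j}\le2^{-m_j}\,2^{-j\delta m_j/4}\le2^{-(J-j+1)}\,2^{-Js}.
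\]
The last inequality uses $jm_j\ge aj(J-j+1)\ge aJ$. Summing over $j$,
\begin{equation}\label{eq:err2}
|F(\mathbf 1)-F_{j_0}(\mathbf 1)|\le2^{-Js}.
\end{equation}

\medskip\noindent\emph{Step 4: the low bands.}
The convex domain $D=\{z:|z|<2,\ |\im z|<\eta r_{j_0}\}$ does not depend on $J$. By \eqref{eq:Fj} and \eqref{eq:orders}, the function $G(z)=F_{j_0}(z,\dots,z)$ is holomorphic on $D$ and bounded there by $\exp(C_22^J)$. By Step 1, its $n$th Taylor coefficient at $0$ is a feature of level $n+\sum_jm_j\le n+C2^J$.

Let $\kappa$ be a conformal map from the unit disc onto $D$ with $\kappa(0)=0$, and let $w=\kappa^{-1}(1)$. Let $\ell$ be the value at $w$ of the Taylor polynomial of degree $n$ of $G\circ\kappa$ about $0$. It is a fixed linear combination of the Taylor coefficients of $G$ of order at most $n$. So it is a feature of level at most $n+C2^J$, possibly with complex coefficients. By Cauchy's estimate,
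\[
|F_{j_0}(\mathbf 1)-\ell|=|G(\kappa(w))-\ell|\le\exp(C_22^J)\,\frac{|w|^{n+1}}{1-|w|}.
\]
Since $|w|<1$ is a constant, this is at most $2^{-Js}$ when $n$ is a large constant multiple of $2^J$. By \eqref{eq:err1} and \eqref{eq:err2}, the real part of $\ell$ is the required feature.
\end{proof}

When $\alpha=p=1$ we have $\delta=0$, and the argument above fails. We instead transport a small bump along the flow, which turns the equation into a linear one.

\begin{proof}[Proof of Theorem \ref{thm:upper} for $\alpha=p=1$]
Again it suffices to find, for each $J\ge1$, a feature of level at most $C2^J$ with error at most $C2^{-J}$. Let $X$ have length at most $K$.

\medskip\noindent\emph{Step 1: a bump at each scale.}
Fix $0\le j\le J$ and put $U=\varphi_j*V$. Then $\|U-V\|_\infty\le C2^{-j}$ and $\|D^kU\|_\infty\le C2^{j(k-1)}$ for $k\ge1$. Let $\Theta_t$ be the inverse of the flow of $\dd Z=U(Z)\dd X$ from time $0$ to time $t$. Fix a real smooth function $\psi$ supported in the unit ball with $\|\psi\|_{L^2}=1$, and put
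\[
\psi_t(x)=2^{jq/2}\,\psi\big(2^j(\Theta_t(x)-y)\big)\,\big(\det D\Theta_t(x)\big)^{1/2}.
\]
Then $\|\psi_t\|_{L^2}=1$ and
\[
\dd\psi_t=\sum_iA_i\psi_t\,\dd X^i_t,\qquad A_i=-U_i\cdot\nabla-\tfrac12\operatorname{div}U_i,
\]
where each $A_i$ is skew-symmetric on $L^2(\R^q)$. After space is dilated by $2^j$, the derivatives of the vector fields of orders $1,2,3$ are bounded by $C$. By Gronwall's inequality the same is true of the flow and its inverse. Consequently
\begin{equation}\label{eq:bump}
\|\psi_t\|_{H^2}\le C4^j,\qquad\operatorname{supp}\psi_1\subset\{x:|x-Y_1|\le C_32^{-j}\}.
\end{equation}
For the second statement we also used that the solutions from $y$ for $U$ and for $V$ stay within $C2^{-j}$ of each other.

\medskip\noindent\emph{Step 2: bounded generators.}
Let $T$ be convolution with $\phi=\varphi_{J+2}$, and let $\Pi$ be the orthogonal projection onto the frequencies $|\xi|\le2^{J+3}$. The operators $\widetilde A_i=\Pi A_i\Pi$ are skew-adjoint, with norm at most $C2^J$. Since $A_i$ moves frequencies by at most $2^J$, we have $\widetilde A_iT=A_iT$. For the same reason, $[T,A_i]$ vanishes on functions with frequencies in $|\xi|\le2^J$.

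As in Friedrichs' lemma \cite{Friedrichs}, integration by parts gives
\[
[T,U_i\cdot\nabla]u(x)=\int\Big(\nabla\phi(x-x')\cdot\big(U_i(x')-U_i(x)\big)-\phi(x-x')\operatorname{div}U_i(x')\Big)u(x')\,\dd x' .
\]
The field $U_i$ is $C$-Lipschitz, and $\int(|x||\nabla\phi|+|\phi|)\,\dd x$ does not depend on $J$. So $\|[T,A_i]\|\le C$ on $L^2$. With \eqref{eq:bump} we obtain
\begin{equation}\label{eq:comm}
\|[T,A_i]\psi_t\|_{L^2}+\|\psi_t-T\psi_t\|_{L^2}\le C4^{-J}\|\psi_t\|_{H^2}\le C4^{j-J}.
\end{equation}
Let $\widetilde\psi$ solve $\dd\widetilde\psi_t=\sum_i\widetilde A_i\widetilde\psi_t\,\dd X^i_t$ with $\widetilde\psi_0=T\psi_0$. The function $T\psi_t$ solves the same equation with the extra term $\sum_i[T,A_i]\psi_t\,\dd X^i_t$. The evolution is unitary, so Duhamel's formula and \eqref{eq:comm} give $\|\widetilde\psi_1-\psi_1\|_{L^2}\le C4^{j-J}$. Moreover,
\[
\widetilde\psi_1=\sum_{k\ge0}\ \sum_{i_1,\dots,i_k}S(X)^{i_1,\dots,i_k}\,\widetilde A_{i_k}\cdots\widetilde A_{i_1}T\psi_0,
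\]
and the $k$th term has norm at most $(C2^J)^k/k!$. Let $u_j$ be the sum over $k\le n$, where $n$ is a constant multiple of $2^J$ so large that the remainder has norm at most $4^{-J}$. Then $u_j$ is a real element of $L^2$ that depends linearly on $\lfloor S(X)\rfloor_n$. Writing $\rho_j=\psi_1^2$ for the probability density at scale $j$, we have
\begin{equation}\label{eq:L1}
\|u_j^2-\rho_j\|_{L^1}\le C4^{j-J}.
\end{equation}

\medskip\noindent\emph{Step 3: combining the scales.}
Let $h_j(x,x')=f(x)-f(x')$ if $|x-x'|\le3C_32^{-j}$, and $h_j(x,x')=0$ otherwise. Then $|h_j|\le C2^{-j}$. Define
\[
\ell(X)=\int f(x)u_0(x)^2\,\dd x+\sum_{j=1}^J\iint h_j(x,x')\,u_j(x)^2u_{j-1}(x')^2\,\dd x\,\dd x' .
\]
By the shuffle identity, $\ell$ is a feature of level $4n$. By \eqref{eq:L1}, replacing every $u_j^2$ by $\rho_j$ changes this expression by at most $C\sum_{j\le J}2^{-j}4^{j-J}\le C2^{-J}$. By \eqref{eq:bump}, $h_j(x,x')=f(x)-f(x')$ on the support of $\rho_j\otimes\rho_{j-1}$. So after the replacement the sum telescopes to $\int f\rho_J$, which is within $C2^{-J}$ of $f(Y_1)$.
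\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:uhrig}]
We give the argument of Yang and Liu for completeness. Put $H_\pm=(A\pm B)/2$ and $\sigma(t)=\operatorname{sign}\sin(Mt)$. The first product is $Z(\pi)$, where
\[
Z'(t)=Z(t)\big(H_++\sigma(t)H_-\big)\sin t,\qquad Z(0)=1 .
\]
The second is obtained by changing the sign of $H_-$. Expand $Z$ in words $w$ in the letters $H_+,H_-$, with the iterated integrals $Z_w(t)$, $t\in\R$, as coefficients. Let $\epsilon\in\{0,1\}$ be the parity of the number of letters $H_-$ in $w$. Words of length at least $M$ do not affect levels below $M$. So it suffices to show that $Z_w(\pi)=0$ when $|w|<M$ and $\epsilon=1$.

We prove by induction on $|w|<M$ that $Z_w$ is $2\pi$-periodic, that $Z_w(-t)=(-1)^\epsilon Z_w(t)$, and that its frequencies lie within distance $|w|$ of $\epsilon M+2M\mathbb Z$. This is clear for the empty word. Otherwise $Z_w'$ equals $Z_v\sin t$ or $Z_v\,\sigma\sin t$, where $v$ is $w$ without its last letter. The function $\sigma$ is odd, with frequencies in $M+2M\mathbb Z$. So $Z'_w$ has its frequencies in the stated set, and it is odd if $\epsilon=0$ and even if $\epsilon=1$. Its mean is zero: by oddness if $\epsilon=0$, and because $|w|<M$ excludes the frequency $0$ if $\epsilon=1$. Hence $Z_w$ is periodic and has the stated parity. Integration can add only the frequency $0$, which is allowed if $\epsilon=0$ and is absent by oddness if $\epsilon=1$. This completes the induction. Finally, a continuous odd $2\pi$-periodic function vanishes at $\pi$.
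\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
In this proof constants depend only on $p$ and $\alpha$. Fix an integer $k>\alpha$. Let $M\ge6$ with $M>N$, and put $h=1/((k+2)M)$ and $r=\lceil M^{p-1}\rceil$. Let $\mathbf e_1,\mathbf e_2$ be the standard basis of $\R^2$, and let $\Delta G(x)=G(x+h)-G(x)$.

\medskip\noindent\emph{Step 1: the paths.}
Let $\mu$ and $\lambda_0$ be the segments with increments $h\mathbf e_1$ and $h\mathbf e_2$. Define $\lambda_{i+1}=\mu*\lambda_i*\overleftarrow\mu*\overleftarrow{\lambda_i}$. By induction, $\lambda_k$ is a loop of length at most $Ch$ whose signature vanishes at levels $1,\dots,k$. If it starts at a point with first coordinate $x$, then
\begin{equation}\label{eq:loop}
\int_{\lambda_k}G(x^1)\,\dd x^2=h\,\Delta^kG(x)
\end{equation}
for every continuous $G$. Let $P$ be the concatenation of $r$ copies of $\lambda_k$.

Both paths run along the first axis through the points $x_0,\dots,x_M$ of Lemma \ref{lem:uhrig}. To obtain $X$, insert $P$ before and $\overleftarrow P$ after each segment $[x_{j-1},x_j]$ with $j$ even. To obtain $X'$, do the same for $j$ odd. Each path has $O(M^p)$ segments. By Chen's identity, $S(X)$ and $S(X')$ are the two products of Lemma \ref{lem:uhrig} with $A=\mathbf e_1$ and $B=S(P)\,\mathbf e_1S(P)^{-1}$. So they agree up to level $N$.

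\medskip\noindent\emph{Step 2: their $p$-variation.}
For a time interval $[a,b]$, let $u$ be the length travelled on the segments $[x_{j-1},x_j]$, and let $v$ be the length travelled on the loops. Deleting a complete copy of $\lambda_k$ or its reversal does not change the levels up to $k>p$. At most two incomplete copies remain, so $|X|_{a,b}\le u+\min(v,Ch)$. Over any partition, the values of $u$ sum to $2$ and those of $v$ sum to at most $CMrh\le CM^{p-1}$. Therefore
\[
\|X\|_{p\text{-var}}^p\le C\big(2^p+h^{p-1}M^{p-1}\big)\le C,
\]
and the same holds for $X'$.

\medskip\noindent\emph{Step 3: their effects.}
Consider the equation $\dd Y^1=\dd X^1$, $\dd Y^2=G(Y^1)\,\dd X^2$ with $Y_0=(-1,0)$. Write $I_G(X)$ for the second coordinate of $Y_1$. By \eqref{eq:loop},
\[
\Lambda_M(G):=I_G(X')-I_G(X)=rh\sum_{j=0}^Mc_j(-1)^j\Delta^kG(x_j),
\]
where $c_0=c_M=1$ and $c_j=2$ otherwise. In the same way,
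\begin{equation}\label{eq:cross}
|I_G(X)|+|I_G(X')|\le CM^{p-1}\min\big(\|G\|_\infty,\ M^{-k}\|G^{(k)}\|_\infty\big).
\end{equation}
Let $\omega$ be a smooth function supported in $(-1,1)$ with $\omega(0)=1$, and put
\[
G_M(x)=h^\alpha\sum_{M/3\le j\le2M/3}(-1)^{j+k}\,\omega\Big(\frac{x-x_j}{h}\Big).
\]
Each node in this sum is at distance at least $1/M=(k+2)h$ from every other node. So the bumps are disjoint, $\|G_M^{(i)}\|_\infty\le CM^{i-\alpha}$ for $0\le i\le k$, and $\|G_M\|_\alpha\le C$. Also $\Delta^kG_M(x_j)$ equals $(-1)^jh^\alpha$ for the nodes in the sum and vanishes for the others. The sum has at least $M/6$ terms, so
\begin{equation}\label{eq:main}
\Lambda_M(G_M)\ge\tfrac13Mrh^{1+\alpha}\ge c_0M^{-s}
\end{equation}
with $c_0>0$.

Take $M=N+5$ and $G=G_M$. By \eqref{eq:cross}, $I_G(X)$ and $I_G(X')$ lie in a bounded interval independent of $N$. Let $f$ be a smooth compactly supported function of the second coordinate that is the identity on this interval. Then $\Phi(X')-\Phi(X)=\Lambda_M(G)$, and \eqref{eq:main} proves the first assertion.

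\medskip\noindent\emph{Step 4: a single system.}
Suppose $\alpha$ is not an integer. For an integer $Q\ge6$ put $G=\sum_{n\ge1}G_{Q^n}$. With $i=\lfloor\alpha\rfloor$, the series converges in $C^i$, and
\[
|G^{(i)}(x+t)-G^{(i)}(x)|\le C\sum_{n\ge1}Q^{n(i-\alpha)}\min(1,Q^n|t|)\le C|t|^{\alpha-i}.
\]
So $G\in\Lip^\alpha$. Let $M$ be the least power of $Q$ that exceeds $N$, so that $M\le QN$. By \eqref{eq:cross}, the terms with $Q^n\ne M$ contribute to $I_G(X)$, $I_G(X')$ and $\Lambda_M(G)$ at most
\[
CM^{-s}\sum_{l\ge1}\big(Q^{-l\alpha}+Q^{-l(k-\alpha)}\big).
\]
Fix $Q$ so large that this is at most $c_0M^{-s}/2$. Then $\Lambda_M(G)\ge c_0M^{-s}/2$ by \eqref{eq:main}. The values $I_G(X)$ and $I_G(X')$ are again bounded independently of $N$, and we choose $f$ as before.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:vis}]
Write $\gamma_{\mathbf I}(X)=(Z,\nu)$, where $\nu$ is the visibility coordinate. Its $p$-variation is at most $2K+1$. Choose a smooth compactly supported function $\chi$ on $\R$ with $\chi(0)=0$ and $\chi(1)=1$. Consider the system with state $(x,v,z)\in\R^d\times\R\times\R^q$, started at $(0,0,g(0))$:
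\[
\dd x=\dd Z,\qquad \dd v=\dd\nu,\qquad \dd z=\big(\chi(v)V(x,z)+(1-\chi(v))Dg(x)\big)\,\dd Z .
\]
Its vector fields have $\Lip^\alpha$ norm at most $C$. After the two initial segments the state is $(X_0,1,g(X_0))$, and from then on it is $(X_t,1,Y_t)$. Apply Theorem \ref{thm:upper} with the output $f(x,z)$.

For optimality, the paths $X,X'$ of Theorem \ref{thm:lower} have the same initial position. By Chen's identity, $S(\gamma_{\mathbf I}(X))$ and $S(\gamma_{\mathbf I}(X'))$ agree up to level $N$. The effect used to separate them has the form \eqref{eq:pos}, with $g=0$ and $\dd Y=G(X^1)\,\dd X^2$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rough}]
A weakly geometric $p$-rough path of $p$-variation at most $K$ is a limit, in $p'$-variation for $p'$ slightly larger than $p$, of Lipschitz paths of $p$-variation at most $CK$ \cite[Chapter 8]{FV}. Take $p'<\alpha$. Each signature level and the solution of \eqref{eq:cde} then converge along this sequence \cite[Chapters 9 and 10]{FV}. Apply Theorem \ref{thm:upper} with $CK$ in place of $K$ and pass to the limit.

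For the second assertion, choose $K_N\to\infty$ so slowly that the resulting constant is at most $\log N$ for large $N$. Let $\ell_N$ be the feature of level $N$ for the bound $K_N$. Any given rough path has $p$-variation at most $K_N$ for all large $N$.
\end{proof}

\end{document}
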